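\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref,cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\High}{\mathrm{High}}

\title{One floor per school: recommendations for\\ constrained school choice with independent types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When deferred acceptance is run with a quota of $\ell$ applications, students need advice on where to apply. We consider $n$ students and $m$ schools, with $\ell\le m\le n$ and $\kappa=n\ell/m\ge2$. Types are independent, values lie in $[0,1]$, each student knows her own scores, and scores have no ties. Preferences, priorities and capacities are otherwise arbitrary. We show that the same advice works in every such market: publish one score floor per school, and tell each student to list her $\ell$ favorite schools among those whose floor she meets.

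From samples, and in polynomial time, we compute floors for which the average ex-ante gain from deviating is at most $3\sqrt{\ln\kappa/\kappa}$. With another setting of the algorithm, all but an expected fraction $5\sqrt{\ln n/\kappa}$ of the students belong to no blocking pair, do at least as well as without a quota, and have no profitable deviation ex post.

For blocking pairs, no advice is much better. The fraction of blocking students can be made to vanish in all markets if and only if $\kappa/\ln n\to\infty$. The rate $1/\sqrt\kappa$ is optimal up to logarithmic factors, when students may have different type distributions and $\ell$ is at least a polylogarithmic factor below $m$.
\end{abstract}

\section{Introduction}

Many admission systems run the deferred acceptance procedure of Gale and Shapley~\cite{GS62} on lists that are far shorter than the number of schools. Reporting one's favorite schools is then no longer safe. A good list depends on the lists of the other students, whose preferences are unknown when applications are due.

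Gimbert, Mathieu and Mauras~\cite{GMM21} model this situation as a Bayesian game. Their main motivation is to build a recommendation system, and they propose to base it on an equilibrium. They prove that equilibria exist, and give dedicated algorithms in two cases: schools with identical preferences, and a single application under a condition called strong $\alpha$-reducibility. They also discuss how to set the quota. When preferences are aligned on both sides, they observe that $\mathcal O(\sqrt n/c)$ applications suffice for $n$ students and schools of capacity $c$. This leaves two questions for a market with no such structure. What should be recommended, and how many applications does the recommendation need?

We answer both questions for markets in which types are independent and students know their own scores, which have no ties. With $n$ students, $m$ schools and quota $\ell$, where $\ell\le m\le n$, the answers depend on the number of applications available per school,
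\[
\kappa=\frac{n\ell}{m},
\]
which we assume is at least $2$. The clearinghouse publishes a \emph{floor} for each school. Each student is advised to list her $\ell$ favorite schools among those where her score meets the floor. Floors are not enforced, and the matching procedure is unchanged. We compute them in polynomial time from samples of the type distributions, and prove the following.
\begin{itemize}
\item \textbf{Approximate equilibrium.} For values in $[0,1]$, the ex-ante gain from deviating, averaged over students, is at most $3\sqrt{\ln\kappa/\kappa}$ (\cref{thm:equilibrium}). This tends to $0$ when either the quota or the number of students per school grows, whatever the number of schools.
\item \textbf{Ex-post guarantees.} With another setting of the algorithm, all but an expected fraction $5\sqrt{\ln n/\kappa}$ of the students have three properties. They belong to no blocking pair, they do at least as well as in the student-optimal stable matching of the unconstrained market, and no other list of any length would have served them better (\cref{thm:expost}). The exceptions are essentially students who are rejected by all $\ell$ schools on their list.
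\item \textbf{A logarithmic threshold.} If $\kappa=\mathcal O(\ln n)$, there are markets in which every strategy profile leaves a constant fraction of the students in blocking pairs. These markets have identically distributed types and identical school preferences (\cref{thm:log}). Hence the blocking fraction can be made to vanish in all markets exactly when $\ell$ grows faster than $(m/n)\ln n$.
\item \textbf{The square root is necessary.} If $m\ge C\ell\ln^4\kappa$ for a large constant $C$, there are markets with non-identical type distributions in which every profile has an expected blocking fraction $\Omega(1/(\sqrt\kappa\ln^5\kappa))$ (\cref{thm:sqrt}).
\end{itemize}
Approximate incentives cannot be replaced by exact ones in the ex-post guarantee. In one market, every exact equilibrium in sorted lists has a constant blocking fraction as long as $\ell<\sqrt{n/512}$ (\cref{thm:exact}).

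\Cref{sec:model} presents the model and \cref{sec:examples} gives two examples. \Cref{sec:tools} develops the tools for the algorithm of \cref{sec:algo}. The lower bounds are in \cref{sec:lower}.

\paragraph{Related work.}
Haeringer and Klijn~\cite{HK09} study the constrained game under complete information. Bonkoungou and Nesterov~\cite{BN25} compare constrained mechanisms by their number of blocking students, which is also our measure of instability. Arribillaga, Neme and Torres-Mart\'inez~\cite{ANT26} extend these comparisons, for students who list their top choices.

Short lists are known to suffice in specific random models. For uniform preferences, see Pittel~\cite{Pit92} and Potukuchi and Singh~\cite{PS24}. The closest result is due to Agarwal and Cole~\cite{AC23}. In their model, utilities combine a public rating with independent private scores. They obtain an approximate Bayes-Nash equilibrium in which all but the lowest-rated agents make $\mathcal O(\log n)$ proposals. Their error is much smaller than ours, but their lists and analysis rely on that model. Ashlagi, Braverman, Kanoria and Shi~\cite{ABKS20} give protocols with low communication for separable markets. Their adaptive protocol broadcasts qualification requirements, which play the role of our floors.

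The description of stable matchings by cutoffs is developed by Azevedo and Leshno~\cite{AL16}. Fack, Grenet and He~\cite{FGH19} give conditions under which constrained equilibria are asymptotically stable, for a fixed set of schools with growing capacities. Arnosti~\cite{Arn22} proposes a continuum model for small capacities, which treats admissions at different schools as independent. Our bounds hold in the finite market, even for schools with one seat. On the applied side, Qin and Tang~\cite{QT26} model guidance cutoffs in Chinese admissions, and Chiang et al.~\cite{CPL26} design recommendations that account for congestion in New York.

Our probabilistic tool (\cref{lem:thin}) is a lower-tail form of the bicriterion concentration inequality of Alon et al.~\cite{AGP24}, who introduced it for prophet inequalities. They also combine it with an iterative procedure driven by the expectation of a monotone Lipschitz statistic. Our contribution to this step is to find such a statistic for deferred acceptance: the number of a school's applicants who end up unassigned.

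\paragraph{Takeaway message.}
With independent types and known strict scores, good advice requires neither aligned preferences nor a unique stable matching. One public number per school is enough, provided that a small share of the students may exhaust their lists. These students keep the selective schools full, so the others lose nothing by skipping the schools whose floor they miss.

\section{The model}
\label{sec:model}

There are $n$ students and $m$ schools, and school $j$ has $c_j\ge1$ seats. A type specifies a value $v_j\in[0,1]$ and a score $s_j\in[0,1]$ for every school $j$. Student $i$ privately draws her type $t_i$ from a distribution $\mu_i$, independently of the others. We call $t=(t_i)_{i\in[n]}$ a \emph{cohort}. We assume that, almost surely, no two students have the same score at a school. The coordinates of one type may be correlated in any way. This covers the atomless model of~\cite{GMM21} without ties, where all $\mu_i$ are equal, as well as complete information.

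A school is \emph{acceptable} to a student if its value is positive. Her \emph{true list} sorts the acceptable schools by decreasing value, with ties broken by index. She reports a list of at most $\ell$ acceptable schools, which may depend on her type and on private randomness. Student-proposing deferred acceptance is then run, with schools preferring higher scores. Her utility is the value of her school, or $0$ if she is unassigned. Throughout, $1\le\ell\le m\le n$ and $\kappa=n\ell/m\ge2$. In particular $\ell\le\kappa\le n$.

The \emph{ex-ante gain} of a student is the supremum of the increases in expected utility that she can obtain by changing her strategy alone. A profile is an ex-ante $\varepsilon$-equilibrium if all these gains are at most $\varepsilon$. A student is \emph{blocking} if some school of higher value than her outcome has a vacant seat, or admits a student with a lower score.

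\begin{definition}[protected student]
Given the types and the reported lists, a student is \emph{protected} if
\begin{enumerate}
\item she is not blocking,
\item her utility is at least what she gets when all students report their entire true lists, and
\item no list, of any length, gives her a higher utility against the lists reported by the others.
\end{enumerate}
\end{definition}

\begin{definition}[floors]
Let $f\in[0,1]^m$ be a vector of floors. Student $i$ is \emph{eligible} at school $j$ if $s_j(t_i)\ge f_j$. Her \emph{recommended list} $a^f_i$ consists of the first $\ell$ schools of her true list at which she is eligible, or of all of them if there are fewer. When everyone follows the recommendation, she is \emph{stranded} if $a^f_i$ has length $\ell$ and she is unassigned.
\end{definition}

Our algorithm accesses the distributions $\mu_i$ only through samples. Drawing a type, tossing a biased coin and comparing two numbers count as elementary operations.

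\section{Motivating examples}
\label{sec:examples}

\subsection{Aligned preferences}

Suppose that each student has one uniform score, used by all schools, and that all students rank the $m=n/c$ schools of capacity $c$ in the same order. With no floors, everyone lists the same $\ell$ schools and only $\ell c$ students are assigned. A typical student's rank is uncertain by about $\sqrt n$. To include the school that she would get without a quota, she needs a list of about $\sqrt n/c$ schools, as in~\cite{GMM21}.

\Cref{thm:expost} shows that $\lceil25\ln n/(c\varepsilon^2)\rceil$ applications protect all but an expected fraction $\varepsilon$ of the students. The saving is possible because the unconstrained matching is not reproduced. A few students are stranded, and the others keep their school or move up.

\subsection{Exact equilibria can be far from stable}

Sorting a list by decreasing value never hurts a student \cite[Theorem 1]{GMM21}, so it is natural to consider equilibria in sorted lists. The next example shows that none of them need approach the guarantee of \cref{thm:expost}.

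\begin{theorem}\label{thm:exact}
Let $N>128\ell^2$. There is a market with $n=4N$ students, $m=3N$ schools and identical school preferences in which every exact Bayes-Nash equilibrium in sorted lists has at least $n/7$ blocking students in expectation.
\end{theorem}

\begin{proof}
Let $p=1/(4\ell)$. There are $N$ home schools, $N$ backup schools and $N$ dream schools, each with one seat. Each school has its own \emph{claimant}, who accepts either this school alone or no school. She accepts it with probability $p$ for a home school, $1-p$ for a backup school and $1-1/N$ for a dream school. The other $N$ students are \emph{ordinary}. Each has value $1$ for every dream school, $2/3$ for her own home school, $1/3$ for every backup school, and $0$ otherwise. All schools use one fixed ranking, with claimants on top.

In equilibrium, a claimant who accepts her school lists it and gets it. An ordinary student who omits her home school earns at most $\ell p=1/4$, and listing it alone earns $\frac23(1-p)\ge1/2$. Hence she always lists it, ahead of any backup school.

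Suppose that a list in the support of her strategy contains a dream school. Some backup school $j$ outside this list is listed by at most $N\ell/(N-\ell)\le2\ell$ other ordinary students in expectation. Remove the dream school and append $j$. She always gets the best school on her list that higher-ranked students leave vacant, so the removal costs at most $1/N$. She gains $1/3$ if four independent events occur:
\begin{itemize}
\item her home school is claimed, which has probability $p$;
\item school $j$ is not claimed, which has probability $p$;
\item all other schools on her original list are claimed, which has probability at least $3/4$;
\item no other ordinary student lists $j$ and has her home school claimed, which has probability at least $1/2$.
\end{itemize}
The expected gain is at least $p^2/8>1/N$, a contradiction. Thus no ordinary student lists a dream school. With probability at least $1-1/e$ some dream school is vacant, and then all $N$ ordinary students are blocking.
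\end{proof}

\section{When a floor is harmless}
\label{sec:tools}

Skipping a school costs nothing if eligible students fill it anyway. This section makes that statement precise, and gives a way to check that a school will be full with high probability.

\subsection{Deferred acceptance with floors}

For the analysis, we let schools enforce the floors. Fix a cohort, floors $f$, and a profile $a$ of lists of any length. Given a set $P$ of proposals, a proposal $(i,j)\in P$ is \emph{refused} if $s_j(t_i)<f_j$, or if $P$ contains $c_j$ proposals to $j$ with higher scores. Let $P(a,f)$ be the smallest set in which each student proposes to the first school on her list, and proposes to the next one whenever a proposal is refused. This set exists because enlarging $P$ never cancels a refusal. A student is assigned to the school of her unrefused proposal, if she has one. An absent student is treated as having an empty list.

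For $f=0$ this is deferred acceptance, whose outcome does not depend on the order of proposals~\cite{MW71}. An ineligible proposal never outranks an eligible one. Hence enforcing $f$ gives the same matching as erasing the ineligible entries from all lists. The next lemma collects variants of classical comparative statics~\cite{GS85}.

\begin{lemma}\label{lem:da}
The following hold for every cohort.
\begin{enumerate}
\item[(a)] If each $a_i$ is a prefix of $a'_i$ and $f\le f'$, then $P(a,f)\subseteq P(a',f')$, and refused proposals remain refused.
\item[(b)] If $P(a,0)$ assigns no student to a school where her score is below the floor $f_j$, then $P(a,f)=P(a,0)$ and the two matchings are equal.
\item[(c)] When a student is added, all unassigned students remain unassigned, and the number of unassigned students grows by at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the restriction of $P(a',f')$ to the entries of $a$ satisfies the rule that defines $P(a,f)$. For (b), every ineligible proposal in $P(a,0)$ is already refused. So $P(a,0)$ satisfies the rule with floors, which gives $P(a,f)\subseteq P(a,0)$, and (a) gives the converse. The first claim of (c) follows from (a). The enrollment of school $j$ is the minimum of $c_j$ and its number of eligible proposals, so it does not decrease. This gives the second claim.
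\end{proof}

In the actual game the floors are not enforced, and a student may try a school whose floor she misses.

\begin{lemma}\label{lem:deviation}
Fix floors $f$ and a cohort in which student $i$ is not stranded. Let $a'_i$ be a list of any length. Suppose that every school on $a'_i$ at which $i$ is ineligible is full when $i$ is absent and the others follow the recommendation. Then, against $a^f_{-i}$, the list $a'_i$ gives her no more utility than $a^f_i$.
\end{lemma}

\begin{proof}
Let $a'=(a'_i,a^f_{-i})$. By \cref{lem:da}(a), each such school $j$ receives in $P(a',0)$ at least $c_j$ proposals with score at least $f_j$, so it does not admit $i$. By \cref{lem:da}(b), we may erase these schools from $a'_i$ without changing the matching.

Deferred acceptance without a quota is strategy-proof for students~\cite{DF81,Rot82}. Apply this to her true list restricted to the schools where she is eligible: no list of eligible schools does better than this restricted list. Finally, the restricted list has the same outcome as $a^f_i$. Indeed she is not stranded, so either the two lists are equal, or she is assigned within the first $\ell$ entries.
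\end{proof}

\subsection{Thinning the market}

Let $t^\gamma$ be obtained from a cohort $t$ by deleting each student independently with probability $\gamma$. A statistic with a large mean in the thinned cohort is very unlikely to be small in the full cohort. The following bound, in the spirit of \cite[Theorem 3]{AGP24}, does not depend on $n$.

\begin{lemma}\label{lem:thin}
Let $F$ be a bounded measurable function of cohorts in which some students may be absent. Suppose that adding a student increases $F$ by an amount in $[0,1]$. Then for every $\gamma\in(0,1)$,
\[
\E\bigl[e^{-2\gamma F(t)}\bigr]\le e^{-2\gamma\,\E[F(t^\gamma)]}.
\]
\end{lemma}

\begin{proof}
Let $Y_i$ be the conditional expectation of $F$ given $t_1,\dots,t_i$, when the first $i$ students are present and the others are thinned. Thus $Y_0=\E[F(t^\gamma)]$ and $Y_n=F(t)$. Define $Z_i$ in the same way, but with student $i$ absent. Then $Z_i$ depends only on $t_1,\dots,t_{i-1}$, and $Y_i-Z_i\in[0,1]$.

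Condition on $t_1,\dots,t_{i-1}$, and let $d$ be the conditional mean of $Y_i-Z_i$. By independence, $Y_{i-1}=Z_i+(1-\gamma)d$. Convexity and the inequality $1-e^{-2\gamma}\ge2\gamma(1-\gamma)$ give
\[
\E\bigl[e^{-2\gamma Y_i}\mid t_1,\dots,t_{i-1}\bigr]
\le e^{-2\gamma Z_i}\bigl(1-(1-e^{-2\gamma})d\bigr)
\le e^{-2\gamma Y_{i-1}}.
\]
Take expectations and iterate over $i$.
\end{proof}

Fix the floors and let all students follow the recommendation. By \cref{lem:da}(c), the number of unassigned students whose type lies in a given set satisfies the hypothesis of \cref{lem:thin}. The number of proposals to a school need not satisfy it, because one rejection chain can visit a school many times.

\section{Efficient computation of the floors}
\label{sec:algo}

\Cref{algo:floors} starts with all floors at $0$ and raises them along a grid. Write $f_j^+$ for the next grid point above $f_j$, or $+\infty$ if there is none. For a cohort $t$ that follows the recommendation, let
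\[
F_j(f,t)=\#\{\text{unassigned students } i \text{ with } j\in a^f_i \text{ and } s_j(t_i)\ge f_j^+\}.
\]
A school raises its floor when this number is large on average in the thinned market.

\begin{algorithm}[h]
\begin{algorithmic}
\State Game parameters: $n$, $m$, $\ell$, $(c_j)_{j\in[m]}$, and samples from $(\mu_i)_{i\in[n]}$.
\Function{Floors}{$\lambda$}
  \State Set $\gamma\gets\sqrt{\lambda/\kappa}$ and $f\gets0$. If $\gamma\ge1/3$, \textbf{return} $f$.
  \State Draw $n$ cohorts. The grid of school $j$ consists of $0$ and all their scores at $j$.
  \Loop
    \State Draw $n^3$ fresh cohorts, and delete each student with probability $\gamma$.
    \State Run deferred acceptance on each of them with the lists $a^f$.
    \State For each school $j$, let $\widehat F_j$ be the average of $F_j(f,\cdot)$ over these cohorts.
    \If{some school $j$ has $\widehat F_j\ge\lambda/\gamma+1$}
      \State Set $f_j\gets f_j^+$ for one such school.
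    \Else
      \State \textbf{Return} $f$.
    \EndIf
  \EndLoop
\EndFunction
\end{algorithmic}
\caption{Computing one floor per school.}
\label{algo:floors}
\end{algorithm}

A \emph{step} is a pair $(f,j)$ such that the algorithm raises floor $j$ when the current vector is $f$. A cohort $t$ \emph{certifies} this step if $F_j(f,t)\ge2$. Later steps may decrease $F_j$. The proofs below use the fact that the proposals which filled school $j$ persist nonetheless.

\begin{lemma}\label{lem:run}
Let $\lambda\ge\ln\kappa$ and $\gamma=\sqrt{\lambda/\kappa}<1/3$. \Cref{algo:floors} makes at most $n^3$ steps and runs in polynomial time. With probability at least $1-2^{-n}$, its run has the following properties, where $t$ is a fresh cohort.
\begin{enumerate}
\item[(a)] Each step is certified by $t$ with probability at least $1-2e^{-2\lambda}$.
\item[(b)] Under the final floors, the expected fraction of stranded students in $t$ is at most $3\gamma-2/\kappa$.
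\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses give $\kappa>9\ln\kappa$. As $\kappa\ge2$, this implies $n\ge\kappa>30$. Each grid has at most $n^2$ positive points, so there are at most $mn^2\le n^3$ steps, and each iteration takes polynomial time.

\emph{The grids are fine.} Fix a school $j$, and let $\nu(I)$ be the expected number of students whose score at $j$ lies in $I$. Since there are no ties, each atom of $\nu$ has mass at most $1$. For $q\in[n]$, let $x_q$ be the least $x$ with $\nu([0,x])\ge q$. Each interval $[x_q,x_{q+1}]$ has mass at least $1$, so a cohort misses it with probability at most $1/e$. Except with probability $n^2e^{-n}$, all these intervals contain a grid point, at all schools. Every open interval of mass greater than $2$ contains one of them. Hence every cell $[f_j,f_j^+)$ has mass at most $3$.

\emph{The estimates are accurate.} As $0\le F_j\le n$, Hoeffding's inequality shows that $\widehat F_j$ is within $1$ of $\E[F_j(f,t^\gamma)]$, except with probability $2e^{-2n}$. There are at most $2n^4$ estimates. Since $n^2e^{-n}+4n^4e^{-2n}\le2^{-n}$ for $n>30$, we may assume that all grids are fine and all estimates are accurate.

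For (a), each step has $\E[F_j(f,t^\gamma)]\ge\lambda/\gamma$. By \cref{lem:thin} and Markov's inequality,
\[
\Pr[F_j(f,t)\le1]\le e^{2\gamma}e^{-2\lambda}\le2e^{-2\lambda}.
\]

For (b), the final floors satisfy $\E[F_j(f,t^\gamma)]\le\lambda/\gamma+2$ for all $j$. An unassigned student who lists $j$ is either counted by $F_j$ or has her score in $[f_j,f_j^+)$. A stranded student lists $\ell$ schools, so the thinned cohort has at most $m(\lambda/\gamma+5)/\ell$ stranded students in expectation. By \cref{lem:da}(c), restoring each deleted student adds at most one. The expected stranded fraction in $t$ is therefore at most
\[
\frac{\lambda/\gamma+5}{\kappa}+\gamma=2\gamma+\frac5\kappa\le3\gamma-\frac2\kappa,
\]
where the last inequality uses $\gamma\kappa=\sqrt{\lambda\kappa}>7$.
\end{proof}

To compare different floors, let $\tau^f_i$ be the true list of student $i$, cut after the $\ell$-th school at which she is eligible. If there is no such school, $\tau^f_i$ is her entire true list. The recommended lists produce the same matching as $P(\tau^f,f)$. Raising floors only lengthens the lists $\tau^f_i$, so \cref{lem:da}(a) gives
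\begin{equation}\label{eq:mono}
f\le f'\quad\Longrightarrow\quad P(\tau^f,f)\subseteq P(\tau^{f'},f')\quad\text{and}\quad P(\tau^f,0)\subseteq P(\tau^{f'},0).
\end{equation}

\begin{lemma}\label{lem:full}
Suppose that a cohort certifies the last step at school $j$. Then, under the final recommendation, $j$ is full even when any one student is absent.
\end{lemma}

\begin{proof}
Let $(f,j)$ be this step, so that the final floor of $j$ is $f_j^+$. Remove one student. By \cref{lem:da}(c) we still have $F_j\ge1$, so $j$ refuses a student of score at least $f_j^+$. Hence $P(\tau^f,f)$ contains $c_j$ proposals to $j$ with score at least $f_j^+$. By \eqref{eq:mono}, they are also made under the final floors.
\end{proof}

\subsection{Approximate equilibrium}

\begin{theorem}\label{thm:equilibrium}
In every market of \cref{sec:model}, \cref{algo:floors} with $\lambda=\ln\kappa$ runs in polynomial time. With probability at least $1-2^{-n}$, it returns floors for which the ex-ante gain from leaving the recommendation, averaged over students, is at most
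\[
\varepsilon=3\sqrt{\ln\kappa/\kappa}.
\]
If types are identically distributed, the recommendation is then a pure symmetric ex-ante $\varepsilon$-equilibrium.
\end{theorem}

\begin{proof}
We have $\varepsilon=3\gamma$, and no gain exceeds $1$, so assume that $\gamma<1/3$. Fix a run as in \cref{lem:run} and a student $i$. Call a school \emph{exposed} if its floor is positive and it is not full when $i$ is absent. By \cref{lem:run}(a) and \cref{lem:full}, each school is exposed with probability at most $2/\kappa^2$.

The set of exposed schools depends only on the other students. It is thus independent of the type of $i$ and of the list that she reports. Under any strategy, her list contains an exposed school with probability at most $2\ell/\kappa^2\le2/\kappa$. If it contains none, and if she would not have been stranded, she gains nothing by \cref{lem:deviation}. Her ex-ante gain is therefore at most
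\[
\Pr[i\text{ is stranded}]+2/\kappa.
\]
By \cref{lem:run}(b), the average of these bounds is at most $3\gamma$. They are all equal when types are identically distributed.
\end{proof}

\subsection{Ex-post guarantees}

\begin{theorem}\label{thm:expost}
In every market of \cref{sec:model}, \cref{algo:floors} with $\lambda=2\ln n$ runs in polynomial time. With probability at least $1-2^{-n}$, it returns floors with the following properties when students follow the recommendation.
\begin{itemize}
\item With probability at least $1-2/n$, every student is protected or stranded.
\item The expected fraction of students who are not protected is at most $5\sqrt{\ln n/\kappa}$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider a cohort that certifies every step. We claim that the following invariant holds throughout the run:
\begin{quote}
in $P(\tau^f,0)$, every school $j$ with $f_j>0$ receives at least $c_j$ proposals with score at least $f_j$.
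\end{quote}
It is vacuous for $f=0$. Whenever it holds, \cref{lem:da}(b) gives $P(\tau^f,f)=P(\tau^f,0)$, with the same matching. At a step $(f,j)$, school $j$ refuses a student of score at least $f_j^+$. So this common set contains $c_j$ proposals to $j$ with score at least $f_j^+$. By \eqref{eq:mono}, these proposals persist after the step, as do the proposals to other schools. This proves the invariant.

Under the final floors, the outcome is therefore that of ordinary deferred acceptance on the truncated true lists $\tau^f$. Let $i$ be a student who is not stranded. Either she is assigned, or $\tau^f_i$ is her entire true list. In both cases, every school that she prefers to her outcome refuses her in $P(\tau^f,0)$. These schools are full of students with higher scores, so she is not blocking. By \cref{lem:da}(a), they also refuse her when everyone reports her entire true list, so she does at least as well as in that matching. By \cref{lem:full,lem:deviation}, no other list gives her more. Thus she is protected.

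If $\gamma\ge1/3$, there is no step, so the first claim holds and the second is trivial. Otherwise, fix a run as in \cref{lem:run}. Some step is uncertified with probability at most $n^3\cdot2n^{-4}=2/n$, which proves the first claim. The expected unprotected fraction is at most $3\gamma-2/\kappa+2/n\le3\gamma\le5\sqrt{\ln n/\kappa}$.
\end{proof}

\section{Lower bounds on the number of applications}
\label{sec:lower}

The bounds of this section hold for every strategy profile, whether or not it is an equilibrium. They also hold if deferred acceptance is replaced by any rule that respects capacities and assigns students only to schools on their lists.

\subsection{The logarithmic threshold}

\begin{theorem}\label{thm:log}
For every $K\ge1$ there is $\varepsilon_K>0$ such that the following holds for all large $n$. If $\kappa\le K\ln n$, there is a market with identically distributed types and identical school preferences in which every strategy profile has at least $\varepsilon_Kn$ blocking students in expectation.
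\end{theorem}

\begin{proof}
Let $\beta=\ln(50K)$, $\rho=1/(100\beta K)$ and $m'=\lfloor m/(4\beta)\rfloor$. We have $\ell\le K\ln n$ and $m\ge n/(K\ln n)$, so $m'\ge m/(5\beta)$ for large $n$. We use $m'$ schools with one seat each, and make the other schools unacceptable.

For each of these $m'$ schools, a student is a \emph{resident} of that school with probability $\beta/n$, and then accepts no other. With probability $\rho$ she is a \emph{seeker}, who accepts all $m'$ schools. Otherwise she accepts none. She has the same score at all schools, uniform on $(1/2,1)$ if she is a resident and on $(0,1/2)$ if not.

Let $Z$ count those of the $m'$ schools that nobody lists. The probability $p_{ij}$ that student $i$ lists school $j$ is at most $\rho+\beta/n\le1/2$, and
\[
\frac1{m'}\sum_{i,j}p_{ij}\le\beta+\frac{\rho n\ell}{m'}\le\beta+\frac{\ln n}{20}.
\]
Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and convexity, we get $\E[Z]\ge m'e^{-2\beta}n^{-1/10}\ge n^{4/5}$ for large $n$. The lists are independent, and changing one of them changes $Z$ by at most $\ell$. The Efron--Stein inequality gives $\mathrm{Var}(Z)\le n\ell^2$, so $Z\ge1$ with probability $1-o(1)$.

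If $Z\ge1$, every unassigned seeker is blocking. A seeker who is assigned to a school that has a resident makes this resident blocking, and different schools give different residents. So the number of blocking students is at least the number of seekers minus the number of schools, among the $m'$, that have no resident. Its expectation is at least
\[
\rho n-m'e^{-\beta}-o(n)\ge\rho n/2-o(n).
\]
Take $\varepsilon_K=\rho/3$.
\end{proof}

Together, \cref{thm:expost,thm:log} locate the threshold. Along any sequence of parameters with $n\to\infty$, the expected blocking fraction can be made to vanish in all markets if and only if $\kappa/\ln n\to\infty$.

\subsection{The square-root rate}

We now build a market in which the school that a student should list depends on about $\log_2\ell$ majority votes among other students. A matching with few blocking students must respect every vote. As in the reversed-preference example of~\cite{GMM21}, students prefer the schools where they score lowest.

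\paragraph{Parameters.} For a large absolute constant $C_0$, set
\begin{gather*}
k=\lceil\log_2\ell\rceil+3,\qquad c=\lfloor n/m\rfloor,\qquad H=12\lceil C_0\ell\ln^3\kappa\rceil,\qquad B=cH/3,\qquad N=5B,\\
w=\frac1{\lfloor H/(120\ln N)\rfloor},\qquad g=\lceil\log_2B\rceil,\qquad W=(2g+2)w,\qquad b=\Bigl\lfloor\frac{\sqrt B}{20k^2}\Bigr\rfloor.
\end{gather*}
We have $8\ell\le2^k<16\ell$, $k=\mathcal O(\ln\kappa)$, $k^4=\mathcal O(\ell)$ and $\ln N=\mathcal O(\ln C_0+\ln\kappa)$. Hence $2^kkW=\mathcal O(\ln^2C_0/C_0)$, and we can choose $C_0$ so that
\begin{equation}\label{eq:param}
b\ge1\qquad\text{and}\qquad(2k+1)W<2^{-k-2}.
\end{equation}

\paragraph{One block.} A block consists of districts $0,1,\dots,k$. District $0$ is a single school with $2B$ seats. Every other district has $H$ schools of capacity $c$, hence $3B$ seats. All scores are independent and uniform on $[0,1]$. There are two kinds of students.
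\begin{itemize}
\item Each district $1\le i<k$ has $B$ \emph{locals}, and district $k$ has $2B$. Locals accept exactly the schools of their district.
\item Each link $i\in[k]$ has $2B$ \emph{commuters}, who accept exactly the schools of districts $i-1$ and $i$. Each commuter independently draws an \emph{offset}, equal to $0$ or $2^{-i-1}$ with probability $1/2$.
\end{itemize}
An acceptable school has value $(2-\text{cost})/3$. Its cost is the student's score there, except that a commuter of link $i$ subtracts her offset at the schools of district $i$. District $0$ has room for everyone who accepts it, so its priorities play no role. In the costs and in the analysis, we count every score there as $1/4$.

Let $d_i$ be the majority offset of link $i$, with a tie decided by its first commuter, and let $z_i=1/4+d_1+\dots+d_i$. Then $z_i\in[1/4,3/4)$, and $z_k$ is uniform on $2^k$ points spaced $2^{-k-1}$ apart. Call $s-z_i$ the \emph{normalized score} of a score $s$ in district $i$. A commuter with the majority offset ranks all her acceptable schools by increasing normalized score.

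A student is \emph{attached} to the districts that she accepts, so each district has at most $N$ attached students. Given a window $(qw,(q+1)w]\subseteq[0,1]$ with $q$ an integer, a student and a school are \emph{neighbors} if her score there lies in the window.

\begin{lemma}\label{lem:expand}
With probability at least $5/6$, the following hold in every district $i\ge1$ and for every window.
\begin{enumerate}
\item[(E1)] Every set $S$ of schools has at least $\min(2c|S|,B/2)$ neighbors among the locals.
\item[(E2)] For every set $T$ of attached students, its neighbors in the district have at least $\min(2|T|,11B/4)$ seats in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $wH\ge120\ln N$ and $H\le N$. It suffices to prove (E1) for $B$ fixed locals and for $1\le s=|S|\le H/12$. If it fails, there are $2cs\le B/2$ locals outside which $S$ has no neighbor. For given $s$, this has probability at most
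\[
N^{s+2cs}e^{-wsB/2}\le N^{3cs-20cs}\le N^{-7}.
\]
If (E2) fails, $T$ has $r<11H/12$ neighbors. It then contains $x=\lfloor cr/2\rfloor+1$ students with no neighbor among the other $H-r$ schools. For given $r$, this has probability at most
\[
N^{r+x}e^{-wxH/12}\le N^{3x-10x}\le N^{-7}.
\]
There are at most $2N^3$ choices of a district, a window, and $s$ or $r$.
\end{proof}

For the next two lemmas, assume (E1) and (E2), and fix a matching in which at most $b$ students of the block are blocking. The \emph{level} of a seat is the score of its occupant, or $0$ if it is vacant. An acceptable school is \emph{open} to a student if one of its seats has level at most her score there. A student who is not blocking does at least as well as at any open school. We first show that each district nearly has a single cutoff.

\begin{lemma}\label{lem:flat}
Each district $i\ge1$ has a height $h_i\in[0,1]$ such that
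\begin{enumerate}
\item[(a)] fewer than $2b$ of its seats have level at most $h_i-W$;
\item[(b)] if $h_i+W\le1$, all but $2b$ attached students have an open school in the district at which their score is at most $h_i+W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\{0,w,\dots,1\}$, let $\Low(y)$ count the seats of level at most $y$. Let $\High(y)$ count the attached students who have no open school in the district at which their score is at most $y$. Let $h=h_i$ be the least such $y$ with $\Low(y)\ge2b$. Then (a) holds. For (b), assume that $h+W\le1$.

Apply (E1) to the window $(y,y+w]$ and the schools that have a seat of level at most $y$. Every neighboring local who is not blocking holds a seat of level at most $y+w$. Hence
\[
\Low(y+w)\ge\min(2\Low(y),B/2)-b.
\]
Starting from $y=h$, the quantity $\Low(y)-b\ge1$ thus doubles at each step until it reaches $B/2-2b$. So $\Low(h+gw)\ge B/2-b$.

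Next, apply (E2) to the window $(y-w,y]$ and the students counted by $\High(y)$. A school that is a neighbor of such a student is not open to her, so all its seats have level above $y-w$. This gives at least $\min(2\High(y),11B/4)$ seats of level above $y-w$. Their occupants are blocking or are counted by $\High(y-w)$. Hence
\[
\High(y-w)\ge\min(2\High(y),11B/4)-b.
\]
If $\High(h+W)\ge2b$, then $g+1$ doublings give $\High(h+(g+1)w)\ge2B$. So at least $11B/4$ seats have level above $h+gw$. The district would have at least $B/2-b+11B/4>3B$ seats, a contradiction.
\end{proof}

Set $h_0=z_0=1/4$. In district $0$, property (b) holds, and property (a) holds for occupied seats. We now show that clear majorities determine the last height.

\begin{lemma}\label{lem:lock}
Let $\alpha=(2k+5)b$. If every link has at least $B+\alpha$ commuters with the majority offset, then $|h_k-z_k|\le2kW$.
\end{lemma}

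\begin{proof}
Let $e_i=h_i-z_i$, so that $e_0=0$. Given a set $I$ of districts that contains $k$ but not $0$, call a link \emph{inner} if both its ends are in $I$, and \emph{boundary} if exactly one is. There is at least one boundary link. The number of seats in $I$ equals its number of locals, plus $2B$ for each inner link, plus $B$ for each boundary link.

Suppose that $e_k>2kW$. One of the $k$ intervals $(y,y+2W]$ with $y\in\{0,2W,\dots,2(k-1)W\}$ contains no $e_i$. Let $I=\{i:e_i>y+2W\}$, and consider a boundary link with ends $i\in I$ and $i'\notin I$. By \eqref{eq:param}, $h_{i'}+W\le1$. So all but $2b$ of its majority commuters have an open school in $i'$ with normalized score at most $y+W<e_i-W$. If such a commuter is assigned in $i$, she is blocking or holds a seat of level at most $h_i-W$. Thus at most $5b$ majority commuters of this link are assigned in $I$, together with at most $B-\alpha$ other commuters. It follows that $I$ has at least $\alpha-5b=2kb$ vacant seats. But every district of $I$ has $h_i>W$, and so has fewer than $2b$ vacant seats. This is a contradiction.

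Suppose that $e_k<-2kW$. In the same way, choose $y$ such that no $e_i$ lies in $[-y-2W,-y)$, and let $I=\{i:e_i<-y-2W\}$. \Cref{lem:flat}(b) applies to every district of $I$. Set aside its exceptions and the blocking students, at most $(2k+1)b$ students in all. Every other student attached to a district of $I$ is assigned, and has an open school in that district with normalized score below $-y-W$. If she is a local or belongs to an inner link, she is assigned in $I$. If she is a majority commuter of a boundary link, she is assigned in $I$ or holds a seat at the outer end $i'$ with normalized score below $-y-W\le e_{i'}-W$. Each outer end has fewer than $2b$ such seats. So the students assigned in $I$ exceed its seats by at least $\alpha-2b-(2k+1)b>0$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:sqrt}
There is an absolute constant $C$ with the following property. If $m\ge C\ell\ln^4\kappa$, there is a market with independent, non-identically distributed types in which every strategy profile has an expected fraction of blocking students at least
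\[
\frac1{C\sqrt\kappa\,\ln^5\kappa}.
\]
\end{theorem}

\begin{proof}
Consider one block. Each value of a binomial variable with parameters $(2B,1/2)$ has probability at most $1/\sqrt{\pi B}$. The hypothesis of \cref{lem:lock} therefore fails with probability at most $2k\alpha/\sqrt{\pi B}\le1/4$, where we use $k\ge3$.

Call a local of district $k$ \emph{lucky} if she lists a school where her score is at distance less than $2^{-k-2}$ from $z_k$. Her type and her list are independent of $z_k$, and each score is this close to at most one possible value of $z_k$. So she is lucky with probability at most $\ell/2^k\le1/8$. By Markov's inequality, fewer than $B$ of these $2B$ locals are lucky, except with probability $1/4$.

With probability at least $1/3$, the majorities are clear, fewer than $B$ locals are lucky, and (E1) and (E2) hold. Suppose that at most $b$ students of the block are then blocking. By \cref{lem:lock} and \eqref{eq:param}, $h_k+W\le1$. By \cref{lem:flat}, at least $2B-5b\ge B$ locals of district $k$ are assigned at a score within $W$ of $h_k$, hence within $(2k+1)W$ of $z_k$. By \eqref{eq:param} they are all lucky, a contradiction. So the block has at least $(b+1)/3\ge\sqrt B/(60k^2)$ blocking students in expectation.

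For $C$ large, the hypothesis gives $m\ge2kH$. Take $\lfloor m/(2kH)\rfloor$ disjoint blocks. Each has $kH+1$ schools and $(3k+1)B$ students, so together they use at most $m$ schools and $2cm/3\le n$ students. Complete the market with schools that nobody accepts and students who accept nothing. The expected blocking fraction is at least
\[
\frac{m}{4kHn}\cdot\frac{\sqrt B}{60k^2}
=\Omega\Bigl(\frac1{k^3\sqrt{cH}}\Bigr)
=\Omega\Bigl(\frac1{\sqrt\kappa\,\ln^{9/2}\kappa}\Bigr).\qedhere
\]
\end{proof}

\section{Conclusion and open questions}

For independent types and known scores without ties, one floor per school gives a recommendation that can be computed in polynomial time. It is an approximate equilibrium, and it protects almost all students once $\kappa$ is large compared with $\ln n$. Below that threshold, no advice achieves this in all markets. Three questions remain.
\begin{itemize}
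\item \textbf{Identically distributed types.} \Cref{thm:sqrt} uses different distributions for different students, and schools that disagree. Is a better rate possible when types are identically distributed, or when schools have identical preferences?
\item \textbf{Interim incentives.} \Cref{thm:equilibrium} is an ex-ante statement, and a type that is likely to be stranded may gain a lot by deviating. Can similar guarantees be kept when these types play best responses?
\item \textbf{One year of data.} \Cref{algo:floors} draws polynomially many cohorts. Can comparable floors be learned from a single past cohort?
\end{itemize}

\end{document}
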